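\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[linesnumbered,noend,ruled]{algorithm2e}

\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LIRR}{\mathbf{LIRR}}
\newcommand{\Tlin}{T_{\mathrm{lin}}}
\newcommand{\Cn}{\mathbf{C}}
\newcommand{\Id}{\mathbf{I}}
\newcommand{\cone}{\mathit{cone}}
\newcommand{\rec}{\mathit{rec}}
\newcommand{\Sph}{\mathit{Sph}}
\newcommand{\push}{\mathit{push}}
\newcommand{\enc}{\mathit{enc}}
\newcommand{\dec}{\mathit{dec}}
\newcommand{\false}{\mathit{false}}
\newcommand{\dmodels}{\models_{\mathrm{d}}}

\begin{document}

\title{Linear Growth Is the Limit: Linearly Guarded Axioms and Complete Ranking Analysis of Integer Loops}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Linear Growth Is the Limit}
\institute{}
\maketitle

\begin{abstract}
Zhu and Kincaid gave a termination analysis that succeeds on every loop with a polynomial ranking function, of any degree, modulo the weak arithmetic LIRR. This theory has no axioms relating multiplication to order. We determine which ones can be added, among the true axioms that derive a polynomial inequality $q \geq 0$ from non-strict linear constraints. An analysis that is sound for integer executions and complete for polynomial ranking functions modulo the extended theory exists if and only if every added $q$ grows at most linearly on the solutions of its constraints. Any one axiom of faster growth, however weak, makes the loops with a ranking function recursively inseparable from those with a periodic integer execution. Conversely, a single algorithm accommodates all axioms of linear growth at once. It is also monotone, and complete for weak lexicographic ranking functions, modulo these axioms.
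\end{abstract}

\section{Introduction}

A termination analysis is \emph{complete} for a class of ranking functions if it proves termination of every loop that has a ranking function in the class. For polynomials of unbounded degree, Zhu and Kincaid \cite{ZK} obtained completeness by requiring the ranking conditions to be provable in $\LIRR$, the theory of linear integer/real rings \cite{KKZ}. The strength of this guarantee depends on the strength of the theory, and $\LIRR$ is weak. It proves neither $x^2 \geq 0$ nor $x \geq 1 \land y \geq 1 \Rightarrow xy \geq 1$. For the latter reason, the analysis misses a simple loop with ranking function $xy$ \cite[Example 3]{ZK}.

This paper asks how much of the missing arithmetic can be restored. We consider \emph{guarded inequalities}: sentences $\forall u.\, u \in \Pi \Rightarrow q(u) \geq 0$ that are true over the reals, where $\Pi$ is a rational polyhedron and $q$ is a polynomial. They include the rules behind sum-of-squares and Handelman certificates, and the non-strict sign and tangent lemmas of nonlinear SMT solvers.

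We prove a dichotomy (Theorem~\ref{thm:main}). Let $T$ extend $\LIRR$ by any set of guarded inequalities. Then an analysis that is sound for integer executions and complete for polynomial ranking functions modulo $T$ exists \emph{if and only if every added $q$ has at most linear growth on its polyhedron}. For instance, we may add
\[ 2 \leq b \leq 16 \land y \geq 0 \Rightarrow by \geq 2y \]
together with all other axioms of linear growth, but we may not add the single axiom
\[ t \geq 0 \Rightarrow t^{101} + 10^{100} \geq 0 \ . \]
The impossibility applies to every algorithm, including those that use other termination arguments and never produce a ranking function.

The lower bound (Section~\ref{sec:lower}) faces two difficulties. First, we do not get to choose the axiom. It need not make squares nonnegative or allow hypotheses to be multiplied, so the usual Positivstellens\"atze do not apply. We prove one whose certificates only apply a fixed univariate polynomial repeatedly to linear terms. Second, the non-terminating instances must have \emph{integer} executions, whereas approximation by polynomials works on compact sets, which have few integer points. We therefore build a system on a compact set that is mortal when a given counter machine accepts and has a rational cycle when it rejects, and we pass to the cone over that set.

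For the upper bound (Section~\ref{sec:upper}), one cannot simply repeat the method of \cite{ZK} in the stronger theory. That method needs the provably nonnegative polynomials to form a finitely generated cone modulo an ideal, and with axioms of linear growth $0 \leq x \leq 1$ entails $x^k \geq 0$ for every $k$. Instead, we split a formula into finitely many cases, each of which has a minimal model whose bounded elements are all constants. Such models satisfy every axiom of linear growth, so the algorithm never has to instantiate one.

Section~\ref{sec:dichotomy} combines the two bounds and shows that the same threshold governs \emph{monotonicity}, the other guarantee of \cite{ZK}. It also shows that the loop of \cite[Example 3]{ZK} has no polynomial ranking function modulo any true extension of $\LIRR$ that admits a sound and complete analysis, whatever the form of its axioms.

\section{Background}

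\subsection*{The Theory LIRR}

Formulas are Boolean combinations of atoms $p \leq q$, $p = q$ and $\mathit{Int}(p)$, where $p$ and $q$ are polynomials with rational coefficients. We write $\models_T$ for entailment modulo a theory $T$, and $\models$ for entailment modulo $\LIRR$. A sentence or theory is \textbf{true} if it holds in $\R$, with $\mathit{Int}$ interpreted as $\Z$. The theory $\LIRR$ is true, and we use the following further properties from \cite{KKZ}.

A model of $\LIRR$ is a nonzero commutative $\Q$-algebra with a predicate $\mathit{Int}$ and a translation-invariant partial order, whose nonnegative elements form a convex cone containing $1$. Over $\Q$-algebras, all axioms are universal Horn sentences. Hence models are closed under nonempty products and $\Q$-subalgebras. By Farkas' lemma, a system of non-strict rational linear constraints that is solvable in some model is solvable in $\Q$, and every linear inequality that it implies over $\Q$ is implied in every model.

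For a formula $F$ and a finite set of variables $Y$, let
\[ \Cn_Y(F) = \{ p \in \Q[Y] : F \models p \geq 0 \}, \qquad \Id_Y(F) = \{ p \in \Q[Y] : F \models p = 0 \} \ . \]
One can compute generators of the ideal $\Id_Y(F)$ and a finite set $P$ such that $\Cn_Y(F) = \Id_Y(F) + \cone(P)$. Here $\cone(P)$ is the set of nonnegative rational combinations of $P$. The formula is unsatisfiable iff $1 \in \Id_Y(F)$.

\subsection*{Loops, Ranking Functions and Analyses}

A \textbf{transition formula}, or loop, over $X$ is a formula in the variables $X \cup X'$. For $p \in \Q[X]$, we write $p'$ for its copy in $\Q[X']$. An \textbf{integer execution} of $F$ is an infinite sequence in $\Z^X$ whose consecutive pairs satisfy $F$ in $\R$. Real executions are defined likewise.

Let $T \supseteq \LIRR$. Following \cite{ZK}, we say that, modulo $T$,
\begin{itemize}
\item $r \in \Q[X]$ is a \textbf{polynomial ranking function} (PRF) of $F$ if $F \models_T r \geq 0 \land r' \leq r - 1$;
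\item $r \in \Q[X]$ is a \textbf{quasi-ranking function} of $F$ if $F \models_T r \geq 0 \land r' \leq r$;
\item $r_1,\dots,r_k$ is a \textbf{weak lexicographic PRF} (WLPRF) of $F$ if each $r_i$ is a quasi-ranking function of $F \land \bigwedge_{j<i} r_j' = r_j$, and $F \land \bigwedge_{j \leq k} r_j' = r_j \models_T \false$.
\end{itemize}
A PRF is a WLPRF with $k = 1$.

An \textbf{analysis} is an algorithm that halts on every transition formula and accepts some of them. It is \textbf{sound} if no accepted formula has an integer execution. This is weaker than being \textbf{sound over $\R$}, which excludes real executions. It is \textbf{complete} for PRFs (or WLPRFs) modulo $T$ if it accepts every formula that has one. It is \textbf{monotone} modulo $T$ if, for loops $F \models_T G$ over the same variables, it accepts $F$ whenever it accepts $G$.

We use two subroutines of \cite{ZK}, both of which work modulo $\LIRR$. A loop $F$ is \textbf{zero-stable} if $F \models z' = 0$ for all $z \in \Id_X(F)$.
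\begin{itemize}
\item $\texttt{zero-stable-restrict}(F)$ repeatedly conjoins $z' = 0$ to $F$, for the generators $z$ of the current ideal $\Id_X(F)$. It reaches a zero-stable formula after finitely many steps, and each step preserves all executions \cite[Lemma 4 and its proof]{ZK}.
\item For zero-stable $F$, $\texttt{qprf}(F)$ returns a finite set $P$ such that the quasi-ranking functions of $F$ are exactly $\Id_X(F) + \cone(P)$ \cite[Theorem 3]{ZK}.
\end{itemize}

\subsection*{Guarded Inequalities}

A \textbf{guarded inequality} is a true sentence $\forall u.\, u \in \Pi \Rightarrow q(u) \geq 0$, where $q$ is a rational polynomial and $\Pi$ is given by finitely many non-strict rational linear constraints, possibly none. It has \textbf{linear growth} if, for some constant $c$, we have $q(u) \leq c(1 + \|u\|)$ on $\Pi$. Norms are Euclidean throughout. We write $\Tlin$ for $\LIRR$ extended by all guarded inequalities of linear growth.

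A theory $T \supseteq \LIRR$ is \textbf{superlinear} if it proves $\forall t.\, t \geq 0 \Rightarrow \varphi(t) \geq 0$ for some $\varphi \in \Q[t]$ of degree at least $2$ with positive leading coefficient.

Recall that a nonempty polyhedron $\Pi$ is the sum of a polytope and its recession cone $\rec(\Pi)$.

\begin{lemma}\label{lem:growth}
Consider a guarded inequality with $\Pi \neq \emptyset$, and let $U$ be the linear span of $\rec(\Pi)$.
\begin{enumerate}
\item If it has linear growth, then $q$ is affine on $a + U$ for every $a \in \Pi$.
\item Otherwise, every theory $T \supseteq \LIRR$ that proves it is superlinear.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\varphi(t) = q(a + tv)$ has degree at least $2$ for some rational $a \in \Pi$ and $v \in \rec(\Pi)$. As $\varphi \geq 0$ on $[0,\infty)$, its leading coefficient is positive and the growth is not linear. Since $\LIRR$ proves $t \geq 0 \Rightarrow a + tv \in \Pi$, the conclusion of 2 holds.

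Suppose there are no such $a$ and $v$. Then the second derivative of $q$ at $a$ in direction $v$, which is a polynomial in $(a,v)$, vanishes at the rational points of $\Pi \times \rec(\Pi)$. It therefore vanishes on the affine hull of this polyhedron. So $q(a+v) = q(a) + \nabla q(a) \cdot v$ for all $a \in \Pi$ and $v \in U$, which is the conclusion of 1. Letting $a$ range over a polytope shows that the growth is linear. \qed
\end{proof}

\section{Superlinear Axioms Rule Out Completeness}\label{sec:lower}

In this section we reduce from two-counter machines. Such a machine is deterministic, starts with both counters at zero, and has two halting states, \emph{accept} and \emph{reject}, different from its start state. The accepting and the rejecting machines are recursively inseparable: no decidable set contains all of the former and none of the latter. This follows from the same fact for Turing machines by Minsky's simulation \cite{Minsky}.

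Section~\ref{sec:pos} shows that a superlinear theory proves many inequalities on the cone over a sphere. Section~\ref{sec:stack} converts acceptance into termination from \emph{every} configuration. Section~\ref{sec:loops} builds the loops.

\subsection{Positivity from a Single Axiom}\label{sec:pos}

Fix $m \geq 2$. Let $S$ be the unit sphere in $\R^m$, and let $\Xi$ be the closed ball of radius $1/m$ about the origin. Let $V_M$ be the space of functions on $S$ given by real polynomials of degree at most $M$. The first lemma adapts the kernel method of Reznick \cite{Reznick}.

\begin{lemma}\label{lem:kernel}
Let $g$ be a polynomial that is strictly positive on $S$. For every sufficiently large $M$, there are finitely many rational points $\xi_j \in \Xi$ such that $g$ lies in the interior, within $V_M$, of the real convex cone generated by the functions $u \mapsto (1 + \xi_j \cdot u)^M$.
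\end{lemma}
\begin{proof}
For continuous $h : S \to \R$ and $u \in S$, put
\[ (\Phi_M h)(u) = c_M \int_\Xi (1 + \xi \cdot u)^M \, h(\xi/\|\xi\|) \, d\xi \ , \]
where $c_M > 0$ makes $\Phi_M 1 = 1$. By symmetry, $c_M$ does not depend on $u$. The function $\xi \mapsto 1 + \xi \cdot u$ is positive on $\Xi$ and has its unique maximum at $u/m$. The densities $c_M(1 + \xi \cdot u)^M$ therefore concentrate there, and $(\Phi_M h)(u) \to h(u)$ as $M \to \infty$.

Let $D = \deg g$. We claim that $\Phi_M$ maps $V_D$ into itself. This space is spanned by the functions $h(u) = (a \cdot u)^k$ with $a \in \R^m$ and $k \leq D$. For fixed $u$, the value $(\Phi_M h)(u)$ is a form of degree $k$ in $a$ that is invariant under the orthogonal maps fixing $u$. So it equals $\sum_{2i \leq k} \gamma_i \|a\|^{2i} (a \cdot u)^{k-2i}$, and by symmetry the $\gamma_i$ do not depend on $u$. This proves the claim.

As $V_D$ has finite dimension, $\Phi_M$ tends to the identity on $V_D$. For large $M$ it is thus invertible there, and $\Phi_M^{-1} g \to g$ uniformly. Hence, for all large $M \geq D$, we have $g = \Phi_M h$ with $h$ strictly positive.

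Let $\Lambda$ be a nonzero linear functional on $V_M$ such that $\lambda(\xi) = \Lambda((1 + \xi \cdot u)^M)$ is nonnegative for all rational $\xi \in \Xi$. The coefficients of the polynomial $\lambda$ are positive multiples of the values of $\Lambda$ on the monomials of degree at most $M$. So $\lambda$ is nonzero, and it is nonnegative on $\Xi$. Therefore
\[ \Lambda(g) = c_M \int_\Xi \lambda(\xi) \, h(\xi/\|\xi\|) \, d\xi > 0 \ . \]
By the separation theorem, $g$ is interior to the cone generated by all $(1 + \xi \cdot u)^M$ with rational $\xi \in \Xi$. The vertices of a small simplex around $g$ involve only finitely many of these generators. \qed
\end{proof}

For variables $w$ and $u = (u_1,\dots,u_m)$, define
\[ \Sph(w,u) \;\triangleq\; \sum_{i=1}^m u_i^2 = w^2 \;\land\; u_m = 1 \;\land\; \bigwedge_{i=1}^m (-w \leq u_i \leq w) \ . \]
Making the constant $1$ a coordinate lets us treat the lower-order terms of an axiom as a small homogeneous perturbation.

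\begin{proposition}\label{prop:pos}
Let $T$ be superlinear, as witnessed by $\varphi$ of degree $d$, and let $g \in \Q[u]$ be strictly positive on $S$. For every sufficiently large $k$ and $M = d^k$, there is a rational $\varepsilon > 0$ such that
\[ \Sph(w,u) \models_T w^M g(u/w) \geq \varepsilon \ . \]
\end{proposition}
\begin{proof}
Take $k$ large enough for Lemma~\ref{lem:kernel} to apply, with $M \geq \deg g$, and let $\xi_j$ be the resulting points. Let $\psi(t) = \sum_{i \leq M} b_i t^i$ be the $k$-th iterate of $\varphi$, divided by its positive leading coefficient. Then $b_M = 1$, and $T$ proves $t \geq 0 \Rightarrow \psi(t) \geq 0$. For a positive integer $N$, put
\[ \kappa_{j,N}(u) = \sum_{i \leq M} b_i N^{i-M} (1 + \xi_j \cdot u)^i \, u_m^{M-i} \ . \]
As $N \to \infty$, this tends to $(1 + \xi_j \cdot u)^M$ in $V_M$. Being interior to a finitely generated cone is preserved by small perturbations of the point and of the generators. So, for a large $N$ and a small rational $\varepsilon > 0$, the function $g - \varepsilon u_m^M$ on $S$ is a nonnegative combination of the $\kappa_{j,N}$.

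Every polynomial that vanishes on $S$ is divisible by $\|u\|^2 - 1$. Thus we have a polynomial identity
\[ g - \varepsilon u_m^M = \sum_j \lambda_j \kappa_{j,N} + (\|u\|^2 - 1)\, h, \qquad \lambda_j \geq 0, \quad \deg h \leq M - 2 \ . \]
This is a rational linear system in the $\lambda_j$ and the coefficients of $h$, so we may take them to be rational. Substitute $u/w$ for $u$ and multiply by $w^M$. With the two equations of $\Sph$, the resulting identity gives
\[ \Sph(w,u) \models w^M g(u/w) - \varepsilon = \sum_j \lambda_j N^{-M} \psi\big(N(w + \xi_j \cdot u)\big) \ . \]
The coordinates of $\xi_j$ have absolute value at most $1/m$. So $w + \xi_j \cdot u = \sum_i (w/m + \xi_{j,i} u_i)$ is a nonnegative combination of the terms $w \pm u_i$. Hence every summand on the right is nonnegative modulo $T$. \qed
\end{proof}

\subsection{Mortal and Cycling Stack Machines}\label{sec:stack}

An \textbf{$n$-stack machine} over a finite alphabet $\Gamma$ is a partial map $\delta$ from $\Gamma^n$ to $(\Gamma^*)^n$. A configuration is an $n$-tuple of infinite words. If $\delta(a_1,\dots,a_n) = (v_1,\dots,v_n)$, the machine steps from $(a_1\sigma_1,\dots,a_n\sigma_n)$ to $(v_1\sigma_1,\dots,v_n\sigma_n)$. Where $\delta$ is undefined, it stops. The machine is \textbf{mortal} if it has no infinite run. It \textbf{cycles} if some configuration consisting of eventually constant words returns to itself after one or more steps.

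The next lemma is a variant of Hooper's theorem \cite{Hooper}, and its proof uses his recursive technique; see also \cite{KO,SMART}. We give the details because we need a cycle in the rejecting case.

\begin{lemma}\label{lem:stack}
From a two-counter machine $\mathcal{C}$ one can compute a $6$-stack machine that is mortal if $\mathcal{C}$ accepts and cycles if $\mathcal{C}$ rejects.
\end{lemma}
\begin{proof}
The machine executes the following recursive procedure. The symbol $\bullet$ is a \emph{token}, and $\#$ is a separator.
\begin{center}
\begin{tabular}{r@{\quad}l}
 & \textbf{procedure} $\mathrm{Run}(A,B)$\\
1 & push $\#$ onto $B$, $C_1$ and $C_2$\\
2 & $\mathit{state} \gets$ the start state of $\mathcal{C}$\\
3 & \textbf{while} $\mathrm{top}(A) = \bullet$ and $\mathit{state} \neq \mathit{reject}$\\
4 & \qquad pop $A$;\; $\mathrm{Run}(B,A)$;\; push $\bullet$ onto $B$\\
5 & \qquad execute one instruction of $\mathcal{C}$;\; \textbf{if} $\mathit{state} = \mathit{accept}$ \textbf{then stop}\\
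6 & \textbf{while} $\mathrm{top}(B) = \bullet$\\
7 & \qquad pop $B$;\; $\mathrm{Run}(B,A)$;\; push $\bullet$ onto $A$\\
8 & \qquad pop each $C_i$ whose top is $\bullet$\\
9 & \textbf{if} the top of $B$, $C_1$ or $C_2$ is not $\#$ \textbf{then stop}\\
10 & \textbf{if} $\mathit{state} = \mathit{reject}$ \textbf{then goto} 2\\
11 & pop $B$, $C_1$ and $C_2$;\; \textbf{return}
\end{tabular}
\end{center}
Two stacks take turns in the roles of $A$ and $B$. The counters of $\mathcal{C}$ are the numbers of consecutive tokens on top of the stacks $C_1$ and $C_2$. A fifth stack holds return records, each consisting of a calling line and the caller's value of $\mathit{state}$. The top symbol of the sixth stack holds the program position, the current $\mathit{state}$, and a bit saying which stack is $A$. Every call and every return flips this bit. The machine stops on an invalid record or control symbol, and when asked to execute an instruction from a halting state.

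Suppose $\mathcal{C}$ halts after exactly $L \geq 1$ instructions. The \emph{argument} of a call is the number $k \leq \infty$ of consecutive tokens on top of its first stack. The following claims hold whatever else the stacks contain.

(a) \emph{A call with $k < L$ returns and restores the stacks.} We use induction on $k$. The first loop makes calls with arguments $0,\dots,k-1$, moves $k$ tokens to $B$, and executes the first $k$ instructions of $\mathcal{C}$. This leaves a non-halting state and counters of value at most $k$. The second loop makes calls with arguments $k-1,\dots,0$, moves the tokens back, and clears the counters. Line 11 then removes the separators.

(b) \emph{A call with $k \geq L$ stops the machine if $\mathcal{C}$ accepts, and repeats a configuration if $\mathcal{C}$ rejects.} By (a), the first loop performs $L$ iterations, with inner arguments $0,\dots,L-1$. If $\mathcal{C}$ accepts, line 5 stops the machine. If it rejects, the second loop restores the stacks to their contents after line 1, and line 10 jumps back. So the first configuration at line 3 recurs.

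If $\mathcal{C}$ rejects, apply (b) to eventually constant stacks with $A = \bullet^\omega$. This shows that the machine cycles.

Now let $\mathcal{C}$ accept, and suppose that there is an infinite run. By (a) and (b), every call made during the run has argument less than $L$, returns, and has no effect. The steps outside these calls belong to a sequence of frames. Frame $0$ is the one active at the start, and frame $j+1$ is resumed when frame $j$ returns.

Each of these frames does return. Indeed, the arguments of its successive calls increase in the first loop, decrease in the second, and stay below $L$, so both loops end. If line 10 jumps back, then by line 9 the frame is in the situation of a new call after line 1. As the machine does not stop, (a) and (b) show that the frame then returns with $A$ unchanged. Hence there are infinitely many frames.

Let $k_j$ be the number of consecutive tokens on top of $A$ when frame $j$ returns. In frame $j+1$, that stack is $B$. If the frame resumes in line 4, it reaches line 6 with at least $k_j + 1$ tokens on top of $B$. If it resumes in line 7, it pushes a token onto $A$ and reaches line 6 with $k_j$ tokens on top of $B$. The second loop moves all these tokens to $A$. In both cases $k_{j+1} \geq k_j + 1$, and if $k_j \geq 1$ the loop makes a call with argument at least $k_j - 1$. For $j = L + 1$ this argument is at least $L$, a contradiction. \qed
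\end{proof}

\subsection{From Stack Machines to Integer Loops}\label{sec:loops}

We encode stacks as numbers in the usual way (cf.\ \cite{BBKT}), leaving enough room to use balls as guards. Let $\delta$ be an $n$-stack machine over $\Gamma = \{0,\dots,\gamma-1\}$, and let $\beta = 6n\gamma + 1$. For $c \in \Gamma$, put $\push_c(y) = 3c + y/\beta$. For a word $v = c_1 \cdots c_k$, put $\push_v = \push_{c_1} \circ \dots \circ \push_{c_k}$, which is the identity if $k = 0$.

Whenever $\delta(a) = (v_1,\dots,v_n)$, let $K_a \subseteq \R^n$ be the closed unit ball about $3a$, and let $f_a$ be the rational affine map with
\[ f_a(x)_i = \push_{v_i}\big(\push_{a_i}^{-1}(x_i)\big) \ . \]
The balls are disjoint, so the maps $f_a$ define a continuous map $f$ from the compact set $K = \bigcup_a K_a$ to $\R^n$.

\begin{lemma}\label{lem:encode}
\begin{enumerate}
\item If $\delta$ cycles, then $f$ has a periodic orbit of rational points, each within distance $1/2$ of the center of its ball.
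\item If $\delta$ is mortal, then some rational polynomial $R$ satisfies $R > 0$ and $R - R \circ f > 0$ on $K$.
\end{enumerate}
\end{lemma}
\begin{proof}
For 1, encode a word $\sigma = c_0c_1\cdots$ by $\enc(\sigma) = \sum_{k \geq 0} 3c_k\beta^{-k}$. Then $\enc(v\sigma) = \push_v(\enc(\sigma))$ and $0 \leq \enc(\sigma)/\beta \leq 1/(2n)$. So a configuration with top symbols $a$ is encoded within distance $1/2$ of $3a$, and $f$ simulates $\delta$. Eventually constant words have rational codes.

For 2, note that $\push_c$ maps $[-\beta,\beta]$ onto its subinterval $[3c-1,3c+1]$. Define an infinite word $\dec(y)$, one letter at a time, by $\dec(y) = c \, \dec(\push_c^{-1}(y))$ if $y \in [3c-1,3c+1]$ for some $c \in \Gamma$, and $\dec(y) = 0^\omega$ otherwise. Then $\dec(\push_v(y)) = v \, \dec(y)$ whenever $|y| \leq \beta$. So, decoding each coordinate, the machine steps from $\dec(x)$ to $\dec(f(x))$ for every $x \in K$. Hence no orbit of $f$ stays in $K$ forever.

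The rest is an instance of a theorem of Neumann, Ouaknine and Worrell \cite{NOW}, and has the following short proof. Extend $f$ continuously to $\R^n$. By compactness, there are $N \geq 1$ and $\theta > 0$ such that, for each $x \in K$, one of $f(x),\dots,f^N(x)$ is at distance at least $\theta$ from $K$. Put
\[ \chi(x) = \max\big(0,\, 1 - \mathrm{dist}(x,K)/\theta\big), \qquad \rho = \sum_{k=0}^{N-1} \prod_{j=0}^{k} \chi \circ f^j \ . \]
On $K$ we have $\rho \geq 1$ and $\rho - \rho \circ f = 1 - \prod_{j=1}^N \chi \circ f^j = 1$. Let $R$ be a rational polynomial within $1/3$ of $\rho$ on $K \cup f(K)$. \qed
\end{proof}

\begin{theorem}[Inseparability]\label{thm:lower}
From a two-counter machine $\mathcal{C}$ one can compute a loop $F_{\mathcal{C}}$ over $11$ variables such that:
\begin{enumerate}
\item if $\mathcal{C}$ accepts, then $F_{\mathcal{C}}$ has a PRF modulo every superlinear theory;
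\item if $\mathcal{C}$ rejects, then $F_{\mathcal{C}}$ has a periodic integer execution.
\end{enumerate}
The loop is a disjunction of conjunctions, each consisting of linear constraints and one quadratic equation. In particular, if $T$ is superlinear, then no sound analysis is complete for PRFs modulo $T$.
\end{theorem}
\begin{proof}
Apply the encoding to the machine $\delta$ of Lemma~\ref{lem:stack}. The variables are $w$, $x = (x_1,\dots,x_6)$ and $s = (s_1,\dots,s_4)$. For each $a$ in the domain of $\delta$, let $u^a$ be the tuple of $m = 11$ linear terms $(x - 3wa,\, s,\, 1)$. Define
\[ F_{\mathcal{C}} \;\triangleq\; \bigvee_a \Big( \Sph(w,u^a) \;\land\; w' = w \;\land\; x' = w f_a(x/w) \Big) \ . \]
Here $w f_a(x/w)$ is linear in $(w,x)$, and $s'$ is unconstrained.

Suppose $\mathcal{C}$ accepts, and let $T$ be superlinear with a witness of degree $d$. Take $R$ from Lemma~\ref{lem:encode}. Writing $\bar u = (u_1,\dots,u_6)$, put
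\[ g_a(u) = R(3a + \bar u), \qquad h_a(u) = R(3a + \bar u) - R(f_a(3a + \bar u)) \ . \]
These finitely many polynomials are strictly positive on $S$, since $3a + \bar u \in K_a$ for $u \in S$. Choose $M = d^k \geq \deg R$ and $\varepsilon > 0$ such that Proposition~\ref{prop:pos} holds for all of them, and let $r = w^M R(x/w)$. In the disjunct for $a$, substituting for $w'$ and $x'$ gives
\[ r = w^M g_a(u^a/w), \qquad r - r' = w^M h_a(u^a/w) \ . \]
Hence $F_{\mathcal{C}} \models_T r \geq \varepsilon \land r - r' \geq \varepsilon$, and $r/\varepsilon$ is a PRF modulo $T$.

Suppose $\mathcal{C}$ rejects. Let $w \geq 2$ be a common denominator for the periodic orbit of Lemma~\ref{lem:encode}. For a point $y \in K_a$ of the orbit, $x = wy$ is integral and $\|x - 3wa\|^2 \leq w^2/4 \leq w^2 - 1$. By Lagrange's four-square theorem, some $s \in \Z^4$ has $\|s\|^2 = w^2 - 1 - \|x - 3wa\|^2$. Then $\Sph(w,u^a)$ holds, and these states $(w,x,s)$ form a periodic integer execution.

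Finally, a sound analysis that is complete for PRFs modulo $T$ would accept $F_{\mathcal{C}}$ for all accepting $\mathcal{C}$ and for no rejecting $\mathcal{C}$. This contradicts inseparability. \qed
\end{proof}

\section{A Complete Analysis for Axioms of Linear Growth}\label{sec:upper}

In this section we give a sound analysis that is complete and monotone modulo $\Tlin$. Its only reasoning engine is consequence finding modulo $\LIRR$. Throughout, $Y = X \cup X'$, and we abbreviate $\Cn_Y$ and $\Id_Y$ to $\Cn$ and $\Id$.

\subsection{Discrete Structures}

A \textbf{structure} is a model of $\LIRR$ together with values for the variables $Y$. An element $e$ is \textbf{bounded} if $-N \leq e \leq N$ for some integer $N$. A structure is \textbf{discrete} if
\begin{itemize}
\item it is generated as a $\Q$-algebra by the values of $Y$, and
\item whenever the value of a polynomial in $\Z[Y]$ is bounded, it lies in $\Z \cdot 1$.
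\end{itemize}
Clearing denominators shows that all bounded elements of a discrete structure are rational constants. Every integer valuation of $Y$ gives a discrete structure with universe $\Q$. We write $F \dmodels G$ if every discrete structure satisfying $F$ satisfies $G$.

\begin{lemma}\label{lem:discrete}
Every discrete structure is a model of $\Tlin$. Hence $F \models_{\Tlin} G$ implies $F \dmodels G$.
\end{lemma}
\begin{proof}
Consider a guarded inequality of linear growth, and a tuple $e$ of elements that satisfies the constraints of $\Pi$. Then $\Pi \neq \emptyset$. Let $W$ be a rational matrix whose kernel is the span $U$ of $\rec(\Pi)$. The entries of $Wu$ are bounded on $\Pi$, so by Farkas' lemma those of $We$ are bounded. Thus $We = c$ for a rational vector $c$.

The linear system $u \in \Pi \land Wu = c$ has the solution $e$, so it has a rational solution $a$. By Lemma~\ref{lem:growth}, $q$ agrees with a rational affine function $\ell$ on $a + U = \{u : Wu = c\}$. So $q - \ell$ lies in the ideal generated by the entries of $Wu - c$, and $q(e) = \ell(e)$. The system implies $\ell(u) \geq 0$ over $\Q$, and Farkas' lemma gives $\ell(e) \geq 0$. \qed
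\end{proof}

The procedure $\texttt{split}(H)$ puts $H$ into disjunctive normal form. For each conjunction of literals $G$, it computes $\Cn(G) = \Id(G) + \cone(P)$, with $P$ scaled to lie in $\Z[Y]$, and applies the first applicable rule below. Congruence is modulo $\Id(G)$.
\begin{description}
\item[Discard.] If $G$ is unsatisfiable, or some $b \in \Z[Y]$ is congruent to a constant in $\Q \setminus \Z$, delete $G$.
\item[Branch.] If some $p \in P$ is not congruent to a constant, and $N - p \in \Cn(G)$ for an integer $N$, replace $G$ by the conjunctions $G \land p = j$ for $j = 0,\dots,N$. Process these in the same way.
\item[Keep.] Otherwise, keep $G$.
\end{description}
The result is the disjunction of the conjunctions that are kept.

\begin{lemma}\label{lem:split}
The procedure \textup{\texttt{split}} is effective and terminates. Its result $H^*$ satisfies:
\begin{enumerate}
\item $H^* \models H$ and $H \dmodels H^*$;
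\item for all $p \in \Q[Y]$, if $H \dmodels p \geq 0$ then $H^* \models p \geq 0$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{Effectiveness.} After reduction by a Gr\"obner basis of $I = \Id(G)$, the test in Branch is a linear program; a rational $N$ can be rounded up. For Discard, suppose $1 \notin I$, and let $D$ be a common denominator of a monic Gr\"obner basis of $I$. The rationals that are congruent to members of $\Z[Y]$ form a ring. This ring is contained in $\Z[1/D]$, since reduction introduces no other denominators. If it is not $\Z$, it therefore contains $1/\pi$ for some prime $\pi$ dividing $D$. It contains $1/\pi$ iff
\[ 1 \in (I \cap \Z[Y]) + \pi\Z[Y] \ . \]
Gr\"obner bases over $\Z$ allow us to compute $I \cap \Z[Y]$ and to decide this membership \cite[Chapter 4]{AL}.

\emph{Termination.} Branch creates finitely many conjunctions, each with a strictly larger ideal, since $p - j \notin \Id(G)$. By Hilbert's basis theorem and K\"onig's lemma, the procedure ends.

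\emph{Property 1.} The rules only strengthen the formula. No discrete structure satisfies a discarded conjunction. In Branch, a discrete structure satisfying $G$ gives $p$ one of the values $0,\dots,N$.

\emph{Property 2.} Let $G$ be kept. For each $p \in \Q[Y] \setminus \Cn(G)$, choose a structure that satisfies $G$ but not $p \geq 0$. There is at least one such $p$, namely $-1$. Take the product of these structures, and let $\mathfrak{M}$ be its subalgebra generated by the values of $Y$. Then $\mathfrak{M}$ is a model of $\LIRR$ and satisfies every literal of $G$. Moreover, it satisfies $p \geq 0$ exactly when $p \in \Cn(G)$.

We claim that $\mathfrak{M}$ is discrete. Let $b \in \Z[Y]$ and $N \pm b \in \Cn(G)$. Write $N + b \equiv \sum_{p \in P} \lambda_p p$ with all $\lambda_p \geq 0$. For each $p$ with $\lambda_p > 0$, we have
\[ 2N - \lambda_p p \;\equiv\; (N - b) + \sum_{q \in P \setminus \{p\}} \lambda_q q \;\in\; \Cn(G) \ . \]
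Since Branch does not apply, each such $p$ is congruent to a constant. So $b$ is congruent to a constant, which is an integer because Discard does not apply. This proves the claim.

Now let $H \dmodels p \geq 0$. As $\mathfrak{M}$ is discrete and satisfies $H$, we get $p \in \Cn(G)$. This holds for every kept $G$, so $H^* \models p \geq 0$. \qed
\end{proof}

\subsection{Proving Termination}

Algorithm~\ref{alg:main} follows the scheme of \cite{BG,ZK}: it repeatedly removes the transitions on which some quasi-ranking function decreases. Doing so can make new terms bounded, so it splits in every round.

\begin{algorithm}
\caption{Termination analysis modulo $\Tlin$.}\label{alg:main}
\KwIn{A transition formula $F$ over $X$.}
$H \gets F$\;
\Repeat{$\Id(H) = J$}{
  $J \gets \Id(H)$\;
  $H \gets \texttt{zero-stable-restrict}(\texttt{split}(H))$\;
  $P \gets \texttt{qprf}(H)$\;
  $H \gets H \land \bigwedge_{p \in P} p' = p$\;
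}
accept iff $1 \in J$\;
\end{algorithm}

\begin{example}
A loop that removes the digits of $x$ in a variable base $b$ is over-approximated by
\[ F \;\triangleq\; 2 \leq b \leq 16 \land b' = b \land x \geq 1 \land x' \geq 0 \land bx' \leq x \ . \]
Modulo $\LIRR$, this formula is zero-stable and its quasi-ranking functions depend only on $b$, so both analyses of \cite{ZK} fail. Modulo $\Tlin$, it entails $2x' \leq bx'$ and has the PRF $2x$. Algorithm~\ref{alg:main} splits $F$ into fifteen cases, one for each value of $b$. Then $x$ is a quasi-ranking function, and requiring $x' = x$ makes the formula unsatisfiable.
\end{example}

\begin{theorem}[Soundness, completeness and monotonicity]\label{thm:upper}
Algorithm~\ref{alg:main} is a sound analysis. It is complete for WLPRFs modulo $\Tlin$, and monotone modulo $\Tlin$.
\end{theorem}
\begin{proof}
The formula $H$ only gets stronger, so the ideals $J$ form an ascending chain in $\Q[Y]$. Hence the algorithm halts.

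\emph{Soundness.} Suppose $H$ has an integer execution at the start of a round. Integer transitions are discrete structures, so the execution survives \texttt{split}. It also survives \texttt{zero-stable-restrict}. Along it, each $p \in P$ takes nonnegative, non-increasing rational values with a common denominator, and so is eventually constant. Thus a suffix is an execution of the new $H$. Consequently, if $F$ has an integer execution, then the final $H$ is satisfiable and $F$ is not accepted.

\emph{The last round.} Let $E$ be the value of $H$ at the start of the last round on input $F$. Then $E \models F$, and for all $z, r \in \Q[X]$:
\begin{enumerate}
\item[(a)] if $E \dmodels z = 0$, then $E \models z' = 0$;
\item[(b)] if $E \dmodels r \geq 0 \land r' \leq r$, then $E \models r' = r$;
\item[(c)] if $E \dmodels \false$, then $E \models 1 = 0$, and so $F$ is accepted.
\end{enumerate}
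To see this, note that by Lemma~\ref{lem:split}(2) each hypothesis holds for $\texttt{split}(E)$ with $\models$ in place of $\dmodels$. The final $H$ then entails the equation in the conclusion. For (a) this is due to zero-stability, and for (c) it is immediate. For (b), the specification of \texttt{qprf} writes $r$ as a combination of $P$ plus a polynomial $z$ for which zero-stability gives $z = z' = 0$. By the exit test, $E$ entails the same equations as the final $H$.

\emph{Completeness.} Let $r_1,\dots,r_k$ be a WLPRF of $F$ modulo $\Tlin$. If $E \models r_j' = r_j$ for all $j < i$, then $E \models_{\Tlin} r_i \geq 0 \land r_i' \leq r_i$. Lemma~\ref{lem:discrete} and (b) give $E \models r_i' = r_i$. By induction this holds for all $i$, so $E \models_{\Tlin} \false$. By Lemma~\ref{lem:discrete} and (c), $F$ is accepted.

\emph{Monotonicity.} Let $F \models_{\Tlin} G$, and suppose $G$ is accepted. We show that $E \dmodels H$ for every formula $H$ produced on input $G$, including the intermediate formulas of \texttt{zero-stable-restrict}. For $H = G$, this is Lemma~\ref{lem:discrete}. The property is preserved by \texttt{split} because of Lemma~\ref{lem:split}(1), by conjoining $z' = 0$ because of (a), and by conjoining $p' = p$ because of (b). The last such $H$ is unsatisfiable, so $F$ is accepted by (c). \qed
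\end{proof}

\section{The Dichotomy and Its Scope}\label{sec:dichotomy}

We can now put the two bounds together.

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\mathcal{A}$ be any set of guarded inequalities, and let $T = \LIRR \cup \mathcal{A}$. The following are equivalent.
\begin{enumerate}
\item Every member of $\mathcal{A}$ has linear growth.
\item Some sound analysis is complete for WLPRFs modulo $T$ and monotone modulo $T$.
\item Some sound analysis is complete for PRFs modulo $\LIRR$ and monotone modulo $T$.
\item Some sound analysis is complete for PRFs modulo $T$.
\end{enumerate}
\end{theorem}
\begin{proof}
If 1 holds, then $T \subseteq \Tlin$ and Theorem~\ref{thm:upper} gives 2. Clearly 2 implies 3. Assume 3, and let $r$ be a PRF of $F$ modulo $T$. The loop $G \triangleq r \geq 0 \land r' \leq r - 1$ has a PRF modulo $\LIRR$, so it is accepted. Since $F \models_T G$, so is $F$. This gives 4. Finally, if 1 fails, then $T$ is superlinear by Lemma~\ref{lem:growth}, and 4 fails by Theorem~\ref{thm:lower}. \qed
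\end{proof}

The lower bound does not depend on how a theory is axiomatized. It therefore limits arbitrary extensions of $\LIRR$, and shows that the incompleteness observed in \cite[Example 3]{ZK} is not an accident of the choice of axioms.

\begin{corollary}\label{cor:any}
Let $T \supseteq \LIRR$ be any true theory such that some sound analysis is complete for PRFs modulo $T$. Then every guarded inequality that $T$ proves has linear growth. Moreover, the loop
\[ x \geq 1 \land y \geq 1 \land \big( (x' = 2x \land y' = y/2 - 1) \lor (x' = x/2 - 1 \land y' = 2y) \big) \ , \]
which is ranked by $xy$ over $\R$, has no PRF modulo $T$.
\end{corollary}
\begin{proof}
The first claim follows from Lemma~\ref{lem:growth} and Theorem~\ref{thm:lower}. Suppose $r$ is a PRF of the loop modulo $T$. In any model, every state satisfying the guard has a successor, so $T$ proves $x \geq 1 \land y \geq 1 \Rightarrow r \geq 0$. This inequality has linear growth, and its recession cone spans the plane. By Lemma~\ref{lem:growth}, $r = ax + by + c$, and necessarily $a,b \geq 0$. On the first branch, $r - r' = -ax + b(y/2 + 1)$, which forces $a = 0$. The second branch forces $b = 0$. So $r$ is constant and does not decrease. \qed
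\end{proof}

Theorem~\ref{thm:lower} applies in particular to analyses that are sound over $\R$. In Theorem~\ref{thm:upper}, by contrast, the restriction to integer executions cannot be removed.

\begin{proposition}\label{prop:real}
Let $T$ extend $\LIRR$ by $\forall t.\, 0 \leq t \leq 1 \Rightarrow 0 \leq t^2 \leq 1$, which is a pair of guarded inequalities of linear growth. No analysis that is sound over $\R$ is complete for PRFs modulo $T$.
\end{proposition}
\begin{proof}
In the proof of Theorem~\ref{thm:lower}, take instead $m = 7$ and $u^a = (x - 3a, s_1)$, and use the loop
\[ \bigvee_a \Big( \|u^a\|^2 = 1 \land \bigwedge_i (-1 \leq u^a_i \leq 1) \land x' = f_a(x) \Big) \ . \]
If $\mathcal{C}$ rejects, it has a real execution by Lemma~\ref{lem:encode}. Suppose $\mathcal{C}$ accepts. For rational $\xi \in \Xi$, the disjunct for $a$ entails $0 \leq (1 + \xi \cdot u^a)/2 \leq 1$. Modulo $T$, it thus entails $(1 + \xi \cdot u^a)^M \geq 0$ for every $M = 2^k$. Choose a rational $\varepsilon > 0$ smaller than all values of the $g_a$ and $h_a$ on $S$. By Lemma~\ref{lem:kernel}, for large $k$, the polynomials $g_a - \varepsilon$ and $h_a - \varepsilon$ are nonnegative combinations of the $(1 + \xi \cdot u)^M$ modulo $\|u\|^2 - 1$. As before, the coefficients can be taken rational. So $R/\varepsilon$ is a PRF modulo $T$, and inseparability applies. \qed
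\end{proof}

Two questions remain open. We have not determined which axioms of linear growth permit a complete analysis that is sound over $\R$. Also, for axioms whose premises are nonlinear or mention $\mathit{Int}$, Corollary~\ref{cor:any} gives only a necessary condition.

\section{Related Work}

\paragraph*{Ranking function synthesis.}
The closest work is that of Zhu and Kincaid \cite{ZK}, which builds on \cite{KKZ} and establishes completeness and monotonicity modulo $\LIRR$. Algorithm~\ref{alg:main} uses their two subroutines, and the iteration of quasi-ranking functions from \cite{BG}. It extends both guarantees to $\Tlin$, for integer executions. Methods that use squares or products of inequalities, such as \cite{Cousot,CFG}, fix a degree in advance. Theorem~\ref{thm:lower} shows that no computable choice of degree makes a search of this kind complete on all loops. Results for linear loops are surveyed in \cite{Survey}. We know of no earlier classification of the axioms that permit a complete analysis.

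\paragraph*{Undecidability of termination.}
Hooper \cite{Hooper} proved that mortality of Turing machines is undecidable, and Kari and Ollinger \cite{KO} extended his technique to reversible machines and periodic orbits. The recursion in Lemma~\ref{lem:stack} is modeled on these constructions and on the machine of Cassaigne, Ollinger and Torres-Avil\'es \cite{SMART}. Inseparability from periodic behavior has a classical analogue for tilings \cite{GK}. Blondel et al.\ \cite{BBKT} transferred Hooper's theorem to piecewise affine maps. Neumann, Ouaknine and Worrell \cite{NOW} showed that a real loop with a compact semi-algebraic guard and a continuous semi-algebraic update terminates iff it has a PRF. Together, these ideas already yield undecidability of the existence of PRFs over the real field. Theorem~\ref{thm:lower} goes further in two ways: the ranking conditions are provable from any one superlinear axiom, and the negative instances have integer cycles.

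\paragraph*{Reasoning about polynomial inequalities.}
The Positivstellens\"atze of Handelman \cite{Handelman} and Putinar \cite{Putinar} use products of hypotheses and sums of squares, respectively. Reznick \cite{Reznick} represents positive forms, multiplied by a power of $\|u\|^2$, as sums of powers of linear forms; see also \cite{FF}. Lemma~\ref{lem:kernel} follows his method. We need its conclusion about interior points in order to absorb the lower-order terms of an arbitrary axiom. In SMT solving, nonlinear axioms are instantiated on demand \cite{CGIRS}, and products are linearized by case analysis on variables with finite domains \cite{BLORR}. The procedure \texttt{split} applies the latter idea to bounded polynomials. Lemmas~\ref{lem:discrete} and~\ref{lem:split} show that finitely many such case splits recover every inequality derivable from axioms of linear growth.

\begin{thebibliography}{99}

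\bibitem{AL} Adams, W.W., Loustaunau, P.: An Introduction to Gr\"obner Bases. American Mathematical Society (1994)

\bibitem{BG} Ben-Amram, A.M., Genaim, S.: Ranking functions for linear-constraint loops. J. ACM \textbf{61}(4) (2014)

\bibitem{Survey} Ben-Amram, A.M., Genaim, S., Ouaknine, J., Worrell, J.: Termination analysis of linear-constraint programs. arXiv:2509.06752 (2025)

\bibitem{BBKT} Blondel, V.D., Bournez, O., Koiran, P., Tsitsiklis, J.N.: The stability of saturated linear dynamical systems is undecidable. J. Comput. Syst. Sci. \textbf{62}(3) (2001)

\bibitem{BLORR} Borralleras, C., Lucas, S., Oliveras, A., Rodr\'iguez-Carbonell, E., Rubio, A.: SAT modulo linear arithmetic for solving polynomial constraints. J. Autom. Reason. \textbf{48}(1) (2012)

\bibitem{SMART} Cassaigne, J., Ollinger, N., Torres-Avil\'es, R.: A small minimal aperiodic reversible Turing machine. J. Comput. Syst. Sci. \textbf{84} (2017)

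\bibitem{CFG} Chatterjee, K., Fu, H., Goharshady, A.K.: Termination analysis of probabilistic programs through Positivstellensatz's. In: CAV (2016)

\bibitem{CGIRS} Cimatti, A., Griggio, A., Irfan, A., Roveri, M., Sebastiani, R.: Incremental linearization for satisfiability and verification modulo nonlinear arithmetic and transcendental functions. ACM Trans. Comput. Log. \textbf{19}(3) (2018)

\bibitem{Cousot} Cousot, P.: Proving program invariance and termination by parametric abstraction, Lagrangian relaxation and semidefinite programming. In: VMCAI (2005)

\bibitem{FF} Fang, K., Fawzi, H.: The sum-of-squares hierarchy on the sphere and applications in quantum information theory. Math. Program. \textbf{190} (2021)

\bibitem{GK} Gurevich, Y., Koryakov, I.: Remarks on Berger's paper on the domino problem. Siberian Math. J. \textbf{13} (1972)

\bibitem{Handelman} Handelman, D.: Representing polynomials by positive linear functions on compact convex polyhedra. Pacific J. Math. \textbf{132}(1) (1988)

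\bibitem{Hooper} Hooper, P.K.: The undecidability of the Turing machine immortality problem. J. Symb. Log. \textbf{31}(2) (1966)

\bibitem{KO} Kari, J., Ollinger, N.: Periodicity and immortality in reversible computing. In: MFCS (2008)

\bibitem{KKZ} Kincaid, Z., Koh, N., Zhu, S.: When less is more: Consequence-finding in a weak theory of arithmetic. Proc. ACM Program. Lang. \textbf{7}(POPL) (2023). arXiv:2211.04000

\bibitem{Minsky} Minsky, M.L.: Computation: Finite and Infinite Machines. Prentice-Hall (1967)

\bibitem{NOW} Neumann, E., Ouaknine, J., Worrell, J.: On ranking function synthesis and termination for polynomial programs. In: CONCUR. LIPIcs, vol. 171 (2020)

\bibitem{Putinar} Putinar, M.: Positive polynomials on compact semi-algebraic sets. Indiana Univ. Math. J. \textbf{42}(3) (1993)

\bibitem{Reznick} Reznick, B.: Uniform denominators in Hilbert's seventeenth problem. Math. Z. \textbf{220} (1995)

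\bibitem{ZK} Zhu, S., Kincaid, Z.: Breaking the mold: Nonlinear ranking function synthesis without templates. In: CAV (2024). arXiv:2409.18063

\end{thebibliography}

\end{document}
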